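# Change point detection under unknown periods: sharp limits for changes in averaged expectation and variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an unknown period may be before changes in expectation or variance become harder to detect. The data are independent with uniformly bounded fourth moments. They form a bounded number of sections with lengths of order $n$, each at least $n$. Within a section the entire distribution varies with an unknown period of at most $P$, and the targets are the period-averaged expectation and variance.

We find three limits. Under uniform integrability and non-degeneracy, the bivariate moving sum test of Messer (2022) keeps its asymptotic level if and only if $P=o(\sqrt n)$. Weighted window means can retain the accuracy $n^{-1/2}$ up to $P\approx2\pi n/\log n$, and the constant $2\pi$ is sharp. Over all tests, the smallest detectable change is of order $n^{-1/2}+(1-n/(2P))_+^2$. We also treat mixtures of several periodic components.

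For a moderately small change in a Gaussian mean at a known time, unknown periods multiply the optimal error exponent by $1-\lambda^2+O(\lambda^3)$ when $P=\lfloor\lambda n\rfloor$. This factor equals $3/4$ at $\lambda=1/2$ and is $0$ beyond. The proof rests on a sharp quantitative form of the Fine–Wilf theorem for averages.

## 1 Introduction

Moving sum statistics (MOSUM) detect change points by comparing two adjacent windows, see Eichinger and Kirch (2018). Messer (2022) introduced a bivariate version for joint changes in expectation and variance. A distinctive feature of his model is that the distribution varies periodically between change points. The periods are unknown, may differ between sections, and are never estimated. Two restrictions make this work: the periods stay fixed as the window length $n$ grows, and the first two moments are the same in all phases.

We drop both restrictions and determine how far one can go. The parameters of a section are the expectation and the variance of its period-averaged law, which are the quantities that Messer's window statistics estimate. We keep independence, a bound on fourth moments, and a total length proportional to $n$.

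Periodic data with a known period are treated by Lund et al. (2007) and, sequentially, by Banerjee et al. (2019). Vogt and Linton (2014) estimate an unknown period in the presence of a smooth trend. Wu and Zhou (2020) locate changes in oscillations of unknown frequency. On the minimax side, the closest work is Juditsky and Nemirovski (2015), who detect harmonic signals against a nuisance with known frequencies. Their bounds grow polynomially in the number of frequencies. Here the nuisance has up to $P$ frequencies, these are unknown, and $P$ may be of order $n$. We know of no earlier sharp bound on the admissible period for this problem.

There are four results.

1. Over regular null sequences, Messer's test keeps its level exactly when $P=o(\sqrt n)$. Its worst-case size reaches one at $P=Q\sqrt{2n}$, where $Q$ is its critical value (Theorem 4.1).
2. Tapered windows detect changes of order $n^{-1/2}$ for $P\le(2\pi-\varepsilon)n/\log n$. For $P\ge(2\pi+\varepsilon)n/\log n$, no window mean with fixed weights is this accurate. If any number of periodic components may be mixed, the same threshold holds for all tests (Theorem 5.2, Corollary 5.3).
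3. With a fixed number $k$ of components, the minimax rate over all tests is $n^{-1/2}+(1-n/(2kP))_+^{2k}$ (Theorem 6.1).
4. In a Gaussian two-window problem with $k=1$, at least three quarters of the error exponent survive up to $P=n/2$, where this fraction is exact (Theorem 7.2).

Several tools are classical. The tapers are those of Dolph (1946). Fine and Wilf (1965) showed that sequences with periods $p$ and $q$ coincide if they agree on $p+q-\gcd(p,q)$ consecutive integers. Convolving boxes to remove several periods at once is standard, see Kolountzakis and Papageorgiou (2021), who study how small the support of such weights can be. We need to control their $L^2$-norm on a given support.

Section 2 explains the three limits informally and Section 3 sets up the model. Sections 4 to 7 state the four results. All proofs are in the Appendix.

## 2 The idea of the three limits

A plain window contains an incomplete period. This shifts its mean by up to order $P/n$, which competes with the noise $n^{-1/2}$ once $P$ is of order $\sqrt n$.

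Tapering reduces the shift. However, fixed weights must suppress all periods up to $P$ at once, and so essentially all frequencies above $1/P$. The best possible suppression is of order $e^{-\pi n/P}$, which equals $n^{-1/2}$ at $P=2\pi n/\log n$.

A general test only has to compare two periods at a time, the true one and a competitor. Averaging first over one and then over the other removes both, and this needs $2P$ observations. With fewer observations the average is not identifiable. For example, let $f$ repeat $d$ ones followed by $P-d$ zeros, and let $g$ repeat $d$ ones followed by $P-2d$ zeros. The two sequences agree on $2P-3d$ consecutive integers, but their averages differ by at least $(d/P)^2$.

## 3 The Model

**Auxiliary processes.** Let $1\le P\le n$ be integers and let $k\in\{1,2,\dots,\infty\}$, where $k=\infty$ stands for an arbitrary finite number.

**Definition 3.1.** Independent random variables $(X_i)_{i\in\mathbb Z}$ form an *auxiliary process of order $k$* if $X_i$ has law $\sum_j\beta_jF_{j,i}$. Here $(\beta_j)$ is a probability vector with at most $k$ entries, each sequence of laws $(F_{j,i})_i$ has a period $p_j\le P$, and $\int x^4\,dF_{j,i}\le1$. The parameters $\mu$ and $\sigma^2$ are the expectation and the variance of the averaged law
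$$\bar F:=\sum\nolimits_j\beta_j\,p_j^{-1}\sum\nolimits_{i=1}^{p_j}F_{j,i}.$$

The main case is $k=1$. Larger $k$ allow several seasonalities at once. The moment bound fixes the scale.

Let $\mathcal S_k$ be the set of convex combinations of at most $k$ sequences $\mathbb Z\to[-1,1]$, each with a period of at most $P$. Write $\bar f$ for the long-run average of $f$. For an auxiliary process, both $(\mathbb EX_i)_i$ and $(\mathbb EX_i^2)_i$ lie in $\mathcal S_k$.

**The model $\mathcal M_k$.** Fix $T>2$ and put $N:=\lfloor Tn\rfloor$. A set $C$ of change points divides $\{1,\dots,N\}$ into sections of length at least $n$. The sections follow independent auxiliary processes of order $k$, each with its own periods. The *size* of a change is $|\mu'-\mu|+|\sigma'^2-\sigma^2|$, computed from the two adjacent sections.

We test $\mathcal H_0:C=\emptyset$ against the presence of a change of size at least $\delta$. The *risk* of a test is the sum of its worst-case error probabilities of the two kinds. For fixed $\alpha\in(0,1)$, put
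$$\delta_k(n,P):=\inf\{\delta>0:\ \text{some test has risk at most }\alpha\}.$$
Tests may use $n$, $P$ and $k$. The relations $\asymp$ and $\gtrsim$ hold for large $n$, uniformly in $P$. Their constants may depend on $\alpha$, $T$, $k$ and, where present, $\varepsilon$.

## 4 The moving sum test

For $n\le t\le N-n$, consider the windows $(t-n,t]$ and $(t,t+n]$, indexed by $j=\ell,r$. Let $\hat\mu_j$ and $\hat\sigma_j^2$ be their means and empirical variances. Let $\hat\Sigma_j$ be the empirical covariance matrix of $(X_i,(X_i-\hat\mu_j)^2)$ in window $j$. Messer's statistic with estimated correlation is
$$M_n:=\max_t\big[n\,\Delta_t^{\mathsf T}(\hat\Sigma_\ell+\hat\Sigma_r)^{-1}\Delta_t\big]^{1/2},\qquad \Delta_t:=(\hat\mu_r-\hat\mu_\ell,\ \hat\sigma_r^2-\hat\sigma_\ell^2)^{\mathsf T}.$$
His test rejects if $M_n$ exceeds the $(1-\alpha)$-quantile $Q$ of
$$M:=\max_{1\le t\le T-1}|\mathcal L_t|,\qquad \mathcal L_t:=(\mathcal W_{t+1}-2\mathcal W_t+\mathcal W_{t-1})/\sqrt2,$$
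where $\mathcal W$ is a planar Brownian motion.

Consider a sequence, indexed by $n$, of processes in $\mathcal M_1$ with $C=\emptyset$ and periods $p_n$. Let $\Sigma_n$ be the covariance matrix of $(X,(X-\mu)^2)$ under $\bar F$. Call the sequence *regular* if the $X_i^4$ are uniformly integrable over $i$ and $n$, and $\liminf\det\Sigma_n>0$. Define the worst-case size $\alpha(\kappa)$ as the supremum of $\limsup_n\mathbb P(M_n>Q)$ over all regular sequences with $\limsup p_n/\sqrt n\le\kappa$.

**Theorem 4.1.**

(a) *For all $\kappa\ge0$, we have $\alpha(\kappa)\le\mathbb P(M^2\ge Q^2-\kappa^2/2)$.*

(b) *For $\kappa\le\pi Q/4$, we have $\alpha(\kappa)\ge\mathbb P(M^2\ge Q^2-4\kappa^2/\pi^2)$.*

(c) *We have $\alpha(\kappa)=\alpha$ if and only if $\kappa=0$, and $\alpha(\kappa)=1$ if and only if $\kappa\ge\sqrt2\,Q$.*

So for $P=o(\sqrt n)$, the test does not need the first two moments to be constant. If they are constant and the sequence is regular, the proof gives level $\alpha$ for all $p_n=o(n)$.

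Constancy without a uniform moment bound offers no such protection, by the device of Bahadur and Savage (1956). In the examples behind (b) and (c), mix each law with weight $n^{-2}$ with a normal law, chosen so that the mixture has expectation $0$ and variance $2n^2$. The result lies in Messer's own null model, and the rejection probability changes by at most $N/n^2$.

## 5 Tapered moving sums

For weights $w_1,\dots,w_n$, extended by zero, put $v(w):=\sum_{i\in\mathbb Z}|w_{i+1}-w_i|$. Throughout, $\tau:=2\sqrt{N/\alpha}$, and $Y$ denotes either of the sequences $(X_i)$ and $(X_i^2)$.

**Lemma 5.1.** *For integers $3\le P\le b\le n$, there are weights with $v(w)\le2/b$ such that*
$$\Big|\sum\nolimits_{i=1}^nw_if_{t+i}-\bar f\Big|\le2e^{-\pi(n-b)/P}\qquad\text{for all }f\in\mathcal S_\infty,\ t\in\mathbb Z.$$

Put $\rho:=2\tau/b+2e^{-\pi(n-b)/P}$. The *tapered test* rejects if, for one of the two choices of $Y$,
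$$\max_{n\le t\le N-n}\Big|\sum\nolimits_{i=1}^nw_i(Y_{t+i}-Y_{t-n+i})\Big|>2\rho. \tag{1}$$

**Theorem 5.2.** *For all $P\le n$, we have $\delta_\infty(n,P)\gtrsim n^{-1/2}+e^{-\pi n/P}$. For fixed $\varepsilon\in(0,2\pi)$,*
$$\delta_\infty(n,P)\asymp\begin{cases}n^{-1/2},&P\le(2\pi-\varepsilon)\,n/\log n,\\ e^{-\pi n/P},&P\ge(2\pi+\varepsilon)\,n/\log n.\end{cases}$$
*Both rates are attained by (1) with a suitable $b$. The lower bound already holds against a single change in $\mu$ alone, or in $\sigma^2$ alone.*

For fixed weights, one periodic component is already as harmful as a mixture.

**Corollary 5.3.** *For all real $w_0,\dots,w_n$,*
$$\sup\ \mathbb E\Big(w_0+\sum\nolimits_{i=1}^nw_iX_i-\mu\Big)^2\gtrsim n^{-1}+e^{-2\pi n/P},$$
*where the supremum runs over the auxiliary processes of order one.*

## 6 The limit for all tests

For finite $k$, a nonlinear test does better. Put $\|y\|_*:=\max_{j\le N}|y_1+\dots+y_j|$. Reject if, for one of the two choices of $Y$,
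$$\min_{f\in\mathcal S_k}\|Y-f\|_*>\tau. \tag{2}$$
Like the test of Juditsky and Nemirovski (2015), this measures the distance of the data from the null set. For $k=1$ it amounts to $P$ linear programs for each $Y$.

**Theorem 6.1.** *For fixed $k<\infty$ and all $P\le n$,*
$$\delta_k(n,P)\asymp n^{-1/2}+\Big(1-\frac n{2kP}\Big)_+^{2k}.$$
*The rate is attained by (2). The lower bound already holds against a single change in $\mu$ alone, or in $\sigma^2$ alone.*

In particular, for $k=1$ the rate $n^{-1/2}$ is available if and only if $P\le n/2+O(n^{3/4})$. The search over periods costs no logarithmic factor, although only four moments are assumed.

## 7 The efficiency up to the limit

One might expect the constants to deteriorate without bound as $P$ approaches $n/2$. The following inequality shows that they change very little. Here $c$ is an absolute constant.

**Proposition 7.1.** *Let $f,g:\mathbb R\to\mathbb R$ be locally square integrable, with periods $p,q>0$ and averages $\bar f,\bar g$. Suppose that $p+q\le n$, and put $\lambda:=\max(p,q)/n$. Then*
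$$\frac1n\int_0^n(f-g)^2\ \ge\ \max\Big\{\frac34,\ 1-\lambda^2-c\lambda^3\Big\}\,(\bar f-\bar g)^2.$$

To measure the statistical loss, consider two Gaussian windows. Let $X_i\sim N(\theta_i,1)$ be independent for $-n<i\le n$, and let $P=\lfloor\lambda n\rfloor$ with fixed $\lambda\in(0,1]$.

- Under the null hypothesis, $\theta$ is the restriction of an element of $\mathcal S_1$.
- Under the alternative, $\theta_i=g_i^-$ for $i\le0$ and $\theta_i=g_i^+$ for $i>0$, where $g^\pm\in\mathcal S_1$ and $|\bar g^+-\bar g^-|\ge\delta_n$.

Let $R_n$ be the infimum of the risk over all tests, and put
$$e_n:=-\frac{16\log R_n}{n\delta_n^2}.$$
This is normalized so that $e_n\to1$ for $P=1$ and $n\delta_n^2\to\infty$.

**Theorem 7.2.** *Let $\delta_n\to0$ and $n\delta_n^2/\log n\to\infty$. If $\lambda\le1/2$, then*
$$\max\Big\{\frac34,\ 1-\lambda^2-c\lambda^3\Big\}\le\liminf_ne_n\le\limsup_ne_n\le1-\lceil1/\lambda\rceil^{-2}.$$
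*If $\lambda>1/2$, then $R_n=1$ for all large $n$.*

Thus the efficiency is $1-\lambda^2+O(\lambda^3)$ for small $\lambda$. It equals $3/4$ at $\lambda=1/2$ and then jumps to $0$. The proof also shows that neither the constant $3/4$ nor the coefficient of $\lambda^2$ in Proposition 7.1 can be improved.

## 8 Discussion

Messer's test tolerates more than its model asks for. Along regular sequences, all moments may vary periodically as long as the period is $o(\sqrt n)$. Beyond that point the plain windows are the obstacle, and tapering moves the limit to $2\pi n/\log n$. For a single periodic component, the information in the data only begins to run out when a section holds fewer than two full periods.

Our results assume a fixed $T$, and the tests (1) and (2) use known bounds on the period and on the fourth moment. Their thresholds are conservative and serve to establish rates. Exact efficiencies are obtained only in the Gaussian problem of Section 7. We have not determined the exact order of $\delta_\infty$ when $P\sim2\pi n/\log n$. We also leave open whether the term $c\lambda^3$ in Proposition 7.1 can be omitted. That would give the exact efficiency whenever $1/\lambda$ is an integer.

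## Appendix

### ad Section 3

Two observations are used repeatedly. The first gives the lower bounds.

**Lemma A.1.** *Let $f,g\in\mathcal S_k$ satisfy $\sum_{i=1}^n(f_i-g_i)^2\le(1-\alpha)^2$. Then $\delta_k\ge|\bar f-\bar g|/4$. This holds already against a single change in $\mu$ alone, or in $\sigma^2$ alone.*

**Proof.** Under the null hypothesis put $y=f$. Under the alternative put $y_i=g_i$ for $i\le n$ and $y_i=f_i$ for $i>n$.

For a change in $\sigma^2$ alone, let $X_i$ be symmetric on $\{-1,0,1\}$ with $\mathbb EX_i^2=1/2+y_i/4$. For a change in $\mu$ alone, let $X_i\in\{-1,1\}$ have expectation $(y_i-(\bar f+\bar g)/2)/4$. In the second case the two values of $\mu$ are opposite, so the two variances agree.

In both cases the law is affine in $y_i$, so the processes lie in $\mathcal M_k$, and the change has size $|\bar f-\bar g|/4$. The Bernoulli parameters involved lie in $[1/4,3/4]$ and differ by at most $|f_i-g_i|/4$. Hence the Kullback–Leibler divergence is at most $\sum_{i\le n}(f_i-g_i)^2/3$. By Pinsker's inequality, the total variation distance is less than $1-\alpha$, so every test has risk above $\alpha$. ∎

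Taking $f=0$ and $g=(1-\alpha)/\sqrt n$ gives $\delta_k\gtrsim n^{-1/2}$ for every $k$.

For the upper bounds, let $\mathcal E$ be the event that $\|Y-\mathbb EY\|_*\le\tau$ for both choices of $Y$. Since $\operatorname{Var}Y_i\le1$, Kolmogorov's inequality gives $\mathbb P(\mathcal E^c)\le\alpha/2$. A test that is always correct on $\mathcal E$ therefore has risk at most $\alpha$. Summation by parts gives
$$\Big|\sum\nolimits_{i=1}^nw_iy_{t+i}\Big|\le v(w)\,\|y\|_*\qquad(0\le t\le N-n). \tag{3}$$
Finally, since $|\mu|\le1$, a change of size $\delta$ moves the long-run average of $\mathbb EY$ by at least $\delta/4$ for one of the two choices of $Y$.

### ad Section 4

**Proof of Theorem 4.1.** The variable $M$ is an a.s. positive continuous seminorm of a centered Gaussian process. Its support is therefore $[0,\infty)$, and its law has no atoms (Tsirelson, 1975).

*Reduction.* Take a regular sequence with $p=p_n=O(\sqrt n)$. Put
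$$Z_i:=\Sigma_n^{-1/2}\big(X_i-\mu,\ (X_i-\mu)^2-\sigma^2\big)^{\mathsf T},\qquad z_i:=\mathbb EZ_i.$$
The sequence $z$ is periodic with average zero. Let $B_n$ and $V_n$ be the period averages of $z_iz_i^{\mathsf T}$ and of $\operatorname{Cov}Z_i$. Then $B_n+V_n=I$. Passing to a subsequence, assume that $B_n\to B$, that $V_n\to V$, and that $p/\sqrt n$ converges.

With $S_j:=z_1+\dots+z_j$, put
$$D_t:=(S_{t+n}-2S_t+S_{t-n})/\sqrt{2n}.$$
Define $G_t$ in the same way from $Z_i-z_i$. The sum of the first $j$ of these centered vectors has covariance $jV_n+O(p)$, and regularity gives the Lindeberg condition. By the functional central limit theorem, $(G_{\lfloor nt\rfloor})_t$ converges weakly to $(V^{1/2}\mathcal L_t)_t$.

Truncation, uniform integrability and Kolmogorov's inequality show that the window moments up to order four differ from those of $\bar F$ by $o_{\mathbb P}(1)$, uniformly in $t$. Hence $\hat\Sigma_j-\Sigma_n=o_{\mathbb P}(1)$ uniformly. Also, $\hat\sigma_j^2$ differs from the window mean of $(X_i-\mu)^2$ by $(\hat\mu_j-\mu)^2$, which is uniformly $O_{\mathbb P}(1/n)$. As $D_t$ is bounded by the next step, we obtain
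$$M_n=\max_t|D_t+G_t|+o_{\mathbb P}(1). \tag{4}$$
If the first two moments are constant, then $z=0$, and this argument only needs $p=o(n)$.

*Part (a).* Let $u$ be a unit vector. The periodic sequence $u^{\mathsf T}S_j$ has oscillation at most
$$\tfrac12\sum\nolimits_{i=1}^p|u^{\mathsf T}z_i|\le\tfrac p2\,|B_n^{1/2}u|.$$
Hence $u^{\mathsf T}D_t\le p\,|B_n^{1/2}u|/\sqrt{2n}$. By continuous mapping, the maximum in (4) is bounded by a variable whose weak limit is at most
$$\max_{t}\max_{|u|=1}\Big(\frac\kappa{\sqrt2}|B^{1/2}u|+|V^{1/2}u|\,|\mathcal L_t|\Big)\le\Big(\frac{\kappa^2}2+M^2\Big)^{1/2}.$$
The last step uses $|B^{1/2}u|^2+|V^{1/2}u|^2=1$. This proves (a).

*Choice of periods.* For $\kappa>0$ there are periods with
$$p/\sqrt n\to\kappa\qquad\text{and}\qquad n/p\to1/2\pmod 1. \tag{5}$$
Indeed, take a reduced fraction $l/m$ near $\kappa^{-2}$ with $m$ large, and put $p_0:=\lfloor\sqrt{nm/l}\rfloor$. For $0\le j<m$ we have $n/(p_0+j)=n/p_0-jl/m+o(1)$. One of these numbers is within $1/m+o(1)$ of $1/2$ modulo one. A diagonal argument gives (5).

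*Part (b).* For $\kappa=0$, use i.i.d. variables. Otherwise put $a:=(2\kappa/(\pi Q))^2\le1/4$, and let $\bar F$ be uniform on $\{-1,0,1\}$. The three values of $Z$ then form a centered equilateral triangle with inradius $1/\sqrt2$. Each point of the triangle is the mean of $Z$ under a unique law on $\{-1,0,1\}$, which depends affinely on the point.

Identify $\mathbb R^2$ with $\mathbb C$. We may therefore choose the phase laws so that
$$z_i=\sqrt{2a}\,\zeta^i,\qquad\zeta:=e^{2\pi\mathrm i/p}.$$
They average to $\bar F$, and $V_n=(1-a)I$. Summing the geometric series and using (5),
$$D_t=\sqrt{\frac an}\;\zeta^{t+1}\,\frac{\zeta^n-2+\zeta^{-n}}{\zeta-1},\qquad |D_t|\to\frac{2\kappa\sqrt a}\pi=aQ.$$
Within any $p=o(n)$ steps, $D_t$ comes within angle $2\pi/p$ of every direction, while $G_t$ changes by $o_{\mathbb P}(1)$ uniformly. So $M_n$ converges weakly to $aQ+\sqrt{1-a}\,M$. This limit exceeds $Q$ exactly when $M^2>(1-a)Q^2$, which proves (b).

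*Part (c).* By (a), (b), the monotonicity of $\alpha(\cdot)$ and the properties of $M$, it remains to show that $\alpha(\sqrt2Q)=1$.

Take (5) with $\kappa=\sqrt2Q$. Let $s_i$ be $p$-periodic, equal to $1$ in the first $\lfloor p/2\rfloor$ phases, to $-1$ in the next $\lfloor p/2\rfloor$ phases, and to $0$ in a remaining phase. For $a\in(0,1)$ and independent random signs $\epsilon_i$, put
$$X_i:=\big(\sqrt a\,s_i+\sqrt{1-a}\,\epsilon_i\big)/2.$$
This sequence is regular, $\Sigma_n$ is diagonal, and $\sigma\to1/2$. The partial sums of $s$ form a triangle wave of height $\lfloor p/2\rfloor$. By (5), the first coordinate of $D_t$ thus takes both values $\pm\sqrt a\,Q+o(1)$ in every period.

Let $M'>0$ be the maximal modulus of the first coordinate of $\mathcal L$. Then
$$\liminf_n\mathbb P(M_n>Q)\ge\mathbb P\big(M'>Q(1-\sqrt a)/\sqrt{1-a}\big),$$
and the right side tends to one as $a\uparrow1$. ∎

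### ad Section 5

**Proof of Lemma 5.1.** Put $m:=n-b$ and $x_0:=1/\cos(\pi/P)$. Let $\mathrm T_m$ be the Chebyshev polynomial. Dolph's weights $d_0,\dots,d_m$ are defined by
$$\sum_{j=0}^md_j\,e^{\mathrm i\pi\nu(2j-m)}=\frac{\mathrm T_m(x_0\cos\pi\nu)}{\mathrm T_m(x_0)}. \tag{6}$$
They sum to one. They are also nonnegative, because
$$\mathrm T_m(x_0y)=\sum\nolimits_l\mathrm T_m^{(l)}(y)\,\big((x_0-1)y\big)^l/l!$$
and every $\mathrm T_m^{(l)}$ is a nonnegative combination of Chebyshev polynomials.

Since $x_0\ge\cosh(\pi/P)$, we have $\mathrm T_m(x_0)\ge\cosh(\pi m/P)$. So (6) has modulus at most $2e^{-\pi m/P}$ for $\nu\in[1/P,1-1/P]$.

Let $u_b$ be the uniform distribution on $\{0,\dots,b-1\}$. Let $w$ be $d*u_b$, shifted to $\{1,\dots,n\}$. Then $v(w)\le v(u_b)=2/b$.

By convexity, it suffices to treat a sequence $f$ with a single period $p\le P$. Its Fourier coefficients have square sum at most one. Parseval's identity modulo $p$ gives
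$$\sum\nolimits_{j=1}^{p-1}|\hat u_b(j/p)|^2\le p\lceil b/p\rceil/b-1\le1.$$
Expand $f$ in the frequencies $j/p$. The frequency $0$ contributes $\bar f$, and the Cauchy–Schwarz inequality bounds the others by $2e^{-\pi m/P}$ in total. ∎

The lower bound rests on the fact that oscillations can imitate a constant.

**Lemma A.2.** *Let $L:=n/P\in[1,\log n]$ with $n$ large. There is an $f\in\mathcal S_\infty$ with $\bar f=0$ and*
$$\max_{1\le i\le n}\big|f_i-1/\cosh(\pi L)\big|=O(n^{-1}\log^3n).$$

**Proof.** We use a variant of the classical interpolation formulas for functions of exponential type, see Boas (1954). For real $|\vartheta|\le\pi$, integrate the meromorphic function
$$\frac{\cos(\vartheta\sqrt{z^2+L^2})}{(z^2+L^2)\sin\pi z}$$
over the squares with corners $(J+\frac12)(\pm1\pm\mathrm i)$. It is $O(J^{-2})$ there, so its residues sum to zero. The residue at each of $\pm\mathrm iL$ is $-1/(2L\sinh\pi L)$, and the other poles are at the integers. With $\vartheta=2\pi t/n$, this gives
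$$\sum_{j\in\mathbb Z}(-1)^j\beta_j\cos(2\pi\nu_jt)=\frac1{\cosh\pi L}\qquad(|t|\le n/2), \tag{7}$$
where
$$\nu_j:=\frac{\sqrt{L^2+j^2}}n,\qquad\beta_j:=\frac{L\tanh\pi L}{\pi(L^2+j^2)}.$$
The partial fraction expansion of $\coth$ shows that $\sum_j\beta_j=1$. The terms with $|j|>n/4$ have total weight $O(L/n)$.

For $|j|\le n/4$ we have $1/P\le\nu_j\le1/2$. Put $l_j:=\lfloor\nu_jP\rfloor\ge1$ and $p_j:=\lceil l_j/\nu_j\rceil$. Then $P/2\le p_j\le P$ and $0\le\nu_j-l_j/p_j\le2\nu_j/P$. Define
$$f_i:=\sum_{|j|\le n/4}(-1)^j\beta_j\cos\big(2\pi(l_j/p_j)(i-n/2)\big).$$
Then $f\in\mathcal S_\infty$, with the missing weight placed on the zero sequence. Also $\bar f=0$, because $0<l_j/p_j\le1/2$. On $\{1,\dots,n\}$, the sequence $f$ differs from (7) by at most
$$O(L/n)+2\pi L\sum_{|j|\le n/4}\beta_j\nu_j=O(L^2n^{-1}\log n).\qquad∎$$

**Proof of Theorem 5.2.** If $n/P>\log n$, the lower bound follows from $\delta_\infty\gtrsim n^{-1/2}$. Otherwise, apply Lemma A.1 to the sequence $f$ of Lemma A.2 and the constant $g=1/\cosh(\pi n/P)$.

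For the upper bound, work on $\mathcal E$. By (3) and Lemma 5.1, a tapered mean of $Y$ over a window inside one section is within $\rho$ of that section's average of $\mathbb EY$. So (1) does not reject under $\mathcal H_0$. Choosing $t\in C$ shows that it rejects whenever a change has size above $16\rho$. Thus $\delta_\infty\le16\rho$.

In the first regime we may assume $P\ge3$, and we take $b=\lfloor\varepsilon n/(2\pi)\rfloor$. Then $\pi(n-b)/P\ge\frac12\log n$, so $\rho=O(n^{-1/2})$.

In the second regime we take $b=P$. Then $\tau/b=O(n^{-1/2}\log n)$, which is of smaller order than $e^{-\pi n/P}\ge n^{-\pi/(2\pi+\varepsilon)}$. So $\rho=O(e^{-\pi n/P})$. ∎

**Proof of Corollary 5.3.** Let $R^2$ be the supremum. Consider $X_i\in\{-1,1\}$ with expectations $f\in\mathcal S_1$. The case $f=0$ gives $\sum_{i\ge1}w_i^2\le R^2$. The bias bound $|w_0+\sum_iw_if_i-\bar f|\le R$ extends from $\mathcal S_1$ to $\mathcal S_\infty$ by convexity.

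Hence $|\bar f-\bar g|\le3R$ whenever $f,g\in\mathcal S_\infty$ and $\sum_{i=1}^n(f_i-g_i)^2\le1$. Apply this to the constants $0$ and $n^{-1/2}$, and, if $n/P\le\log n$, to the pair in the preceding proof. ∎

### ad Section 6

**Proof of Theorem 6.1.** Put $K:=2k$ and $s:=(KP-n)_+$. The claimed rate is $n^{-1/2}+(s/(KP))^K$.

*Upper bound.* On $\mathcal E$, the test (2) does not reject under $\mathcal H_0$. Now suppose that $\mathcal E$ occurs for an arbitrary process in $\mathcal M_k$, and that (2) does not reject. For each choice of $Y$ there is then an $f\in\mathcal S_k$ with $\|\mathbb EY-f\|_*\le2\tau$.

On a given section, $\mathbb EY$ equals some $g\in\mathcal S_k$. The sequence $h:=g-f$ is bounded by $2$ and is a sum of $K$ sequences with periods $p_1,\dots,p_K\le P$.

If $P<n/K$, replace $P$ by $\lceil n/K\rceil$ in the rest of this argument. Then $s<K$, and $(s/P)^K$ is negligible. Passing to multiples, we may also assume that every $p_j>P/2$.

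The convolution $w:=u_{p_1}*\dots*u_{p_K}$ of uniform distributions satisfies
$$\sum\nolimits_iw_ih_{t+i}=\bar h\quad\text{for all }t,\qquad v(w)\le4/P.$$
If $0\le i_j<p_j$ and $\sum_ji_j\ge n$, then $0\le p_j-1-i_j<s$ for every $j$. So $w$ puts mass at most $(2s/P)^K$ outside $\{0,\dots,n-1\}$. Deleting this mass does not increase $v(w)$, and the remaining weights fit into the section. By (3),
$$|\bar g-\bar f|\le8\tau/P+2(2s/P)^K.$$
The same $f$ serves all sections. Hence every change has size $O(n^{-1/2}+(s/P)^K)$, as required.

*Lower bound.* Put $d:=\lfloor s/(3K^3)\rfloor$. If $d=0$, the bound $\delta_k\gtrsim n^{-1/2}$ suffices. Otherwise, put $p_j:=P-jd$ for $0\le j<K$. Define finitely supported sequences $\varphi_j$ by
$$\sum_{j=0}^{K-1}\sum_i\varphi_j(i)\,x^iy^j=(1+x+\dots+x^{d-1})\prod_{l=0}^{K-2}(1-x^{ld}y). \tag{8}$$
Then $\varphi_j$ is supported in $[0,K^2d)$ and bounded by $2^K$, and its sum is $(-1)^j\binom{K-1}jd$. Since $K^2d<P/3<p_j$, the $p_j$-periodic sequence
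$$h_j(i):=\sum\nolimits_{l\in\mathbb Z}\varphi_j(i-lp_j)$$
is also bounded by $2^K$.

In $h:=\sum_jh_j$, group the terms by $l$.

- For $0\le l\le K-2$, the group vanishes. Its generating function is $x^{lP}$ times (8) evaluated at $y=x^{-ld}$.
- The groups with $l\le-1$ are supported in $i<-P+2K^2d$.
- The groups with $l\ge K-1$ are supported in $i\ge(K-1)P-K^2d$.

So $h$ vanishes on $KP-3K^2d\ge n$ consecutive integers. After a shift, these include $1,\dots,n$. On the other hand, the formula for finite differences of $1/x$ gives
$$|\bar h|=d\,\Big|\sum_{j=0}^{K-1}\binom{K-1}j\frac{(-1)^j}{P-jd}\Big|=\frac{(K-1)!\,d^K}{p_0\cdots p_{K-1}}\ge\Big(\frac dP\Big)^K.$$
Apply Lemma A.1 to
$$f:=\frac1{k2^K}\sum_{j<k}h_j\qquad\text{and}\qquad g:=-\frac1{k2^K}\sum_{j\ge k}h_j.$$
These lie in $\mathcal S_k$ and agree on $\{1,\dots,n\}$. Since $d\ge s/(6K^3)$, we obtain $\delta_k\gtrsim(s/P)^K$. ∎

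### ad Section 7

**Proof of Proposition 7.1.**

*The bound $3/4$.* Replace $p$ and $q$ by positive integer multiples whose sum is as large as possible without exceeding $n$. Then $s:=n-p-q<\min(p,q)$. By symmetry and scaling, assume $p=1\le q$, so that $0\le s<1$. Put $d:=q-1$ and $y:=(s-d)_+$.

Let $\Lambda:=\mathbf 1_{[0,1]}*\mathbf 1_{[0,q]}$ and $\psi:=\frac14\mathbf 1_{[0,s]}$. Define
$$\chi(t):=\psi(t)-\psi(t-1)-\psi(t-q)+\psi(t-1-q),\qquad w(t):=\frac{\Lambda(t-s/2)+\chi(t)}q.$$
The function $w$ is supported in $[0,n]$. The correction $\chi$ is orthogonal to all functions of period $1$ or $q$. Therefore $\int w\,(f-g)=\bar f-\bar g$. By the Cauchy–Schwarz inequality, it suffices to show that $\int w^2\le4/(3n)$.

We have $\int\Lambda^2=q-1/3$. Among the four pieces of $\chi$, only the middle two overlap, on a length $y$. So $\int\chi^2=s/4+y/8$. For $|x|\le1/2$,
$$\Lambda(x)-\Lambda(x+1)-\Lambda(x+q)+\Lambda(x+1+q)=2|x|-2+(|x|-d)_+.$$
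Integrating over $|x|\le s/2$ gives
$$2\int\Lambda(t-s/2)\,\chi(t)\,dt=\frac{s^2}4-s+\frac12\Big(\frac s2-d\Big)_+^2.$$
Since $(s/2-d)_+\le y/2$, it follows that
$$q^2\int w^2\le q-\frac13-\frac{3s}4+\frac{s^2}4+\frac y8+\frac{y^2}8.$$
Next, $n=1+q+s$, and $n<4$ whenever $y>0$. Hence
$$\frac{4q^2}{3n}=q-\frac{1+s}3+\frac{(s-d)^2}{3n}\ge q-\frac13-\frac s3+\frac{y^2}{12}.$$
Subtracting, and using $y\le s<1$,
$$q^2\Big(\frac4{3n}-\int w^2\Big)\ge\frac{5s}{12}-\frac{s^2}4-\frac y8-\frac{y^2}{24}\ge\frac7{24}s(1-s)\ge0.$$

*The bound $1-\lambda^2-c\lambda^3$.* Return to the original periods. Rescale the interval to $I=[-\frac12,\frac12]$, so that $p,q\le\lambda$, and let $\|\cdot\|$ be the norm of $L^2(I)$. By enlarging $c$, we may assume that $\lambda$ is small. For $h:=(f-\bar f)-(g-\bar g)$ we show that
$$\Big|\int_Ih\Big|^2\le\lambda^2(1+O(\lambda))\,\|h\|^2. \tag{9}$$
The claim follows by expanding $\|\bar f-\bar g+h\|^2$ and minimizing over $\|h\|$.

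By approximation, let $h$ be a finite sum of exponentials $e^{\mathrm i\omega t}$ with nonzero frequencies $\omega\in\frac{2\pi}p\mathbb Z\cup\frac{2\pi}q\mathbb Z$. We group close frequencies, as in Baiocchi et al. (1999).

Put $\gamma:=\pi/\lambda$. Both lattices have spacing at least $2\gamma$. So each frequency has at most one other frequency at distance less than $\gamma$. This splits the frequencies into groups $A$ of size one or two, and different groups are at least $\gamma$ apart. Write $h=\sum_Ah_A$ accordingly. We claim that
$$\Big|\int_Ih_A\Big|^2\le(1+O(\lambda))\,\|h_A\|^2\sum_{\omega\in A}\frac6{\omega^2},\qquad |h_A(t)|=O\big((1+|t|)\,\|h_A\|\big)\quad(t\in\mathbb R). \tag{10}$$

For a single frequency, this follows from $|\int_Ie^{\mathrm i\omega t}dt|\le2/|\omega|$. For $A=\{\omega_0-x,\omega_0+x\}$ with $x>0$, the Gram matrix of the two exponentials has eigenvalues $1\pm\sin(x)/x$. If $x\ge3$, both are at least $2/3$, and (10) follows from the same estimate.

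If $x<3$, write $h_A(t)=e^{\mathrm i\omega_0t}\phi(t)$ with $\phi(t)=a\cos xt+b\sin xt$. Then
$$2\|\phi\|^2=|a|^2\Big(1+\frac{\sin x}x\Big)+|b|^2\Big(1-\frac{\sin x}x\Big),$$
which is comparable to $|a|^2+x^2|b|^2$. This gives the second part of (10), as well as $|\phi'|+|\phi''|=O(\|\phi\|)$. Moreover,
$$|\phi(\tfrac12)|^2+|\phi(-\tfrac12)|^2=|a|^2(1+\cos x)+|b|^2(1-\cos x)\le6\|\phi\|^2.$$
Here we used $\sin x\ge0$ and the Cusa–Huygens inequality $3\sin x\le x(2+\cos x)$. The latter holds because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$.

Since $|\omega_0|\ge2\gamma$, two integrations by parts now give
$$\Big|\int_Ih_A\Big|\le\big(\sqrt{12}+O(\lambda)\big)\,\|\phi\|/|\omega_0|.$$
By convexity, $12/\omega_0^2\le\sum_{\omega\in A}6/\omega^2$. This proves (10).

To decouple the groups we use a band-limited minorant, following Selberg's method (see Montgomery, 1978). Let $k_0$ be the probability density proportional to $(\sin(t/2)/t)^6$, and put
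$$k_1(t):=\Big(\frac{\sin(t/2)}t\Big)^4+\Big(\frac{\cos(t/2)}{t-\pi}\Big)^4.$$
Both have Fourier transforms supported in $[-3,3]$, and $k_1$ is comparable to $(1+|t|)^{-4}$. For a large absolute constant $c_0$, define
$$H(t):=\int_I\lambda^{-1}k_0\Big(\frac{t-u}\lambda\Big)du-c_0\sum_\pm k_1\Big(\frac{t\pm1/2}\lambda\Big).$$
The integral differs from $\mathbf 1_I(t)$ by $O\big((1+\operatorname{dist}(t,\partial I)/\lambda)^{-5}\big)$. Hence
$$H\le\mathbf 1_I\qquad\text{and}\qquad\int(\mathbf 1_I-H)(t)\,(1+|t|)^2\,dt=O(\lambda).$$
The Fourier transform of $H$ vanishes outside $(-\gamma,\gamma)$. With the second part of (10), this gives
$$\|h\|^2\ge\int H|h|^2=\sum_A\int H|h_A|^2\ge(1-O(\lambda))\sum_A\|h_A\|^2.$$
Finally, $\sum_\omega6/\omega^2\le(p^2+q^2)/2\le\lambda^2$. The first part of (10) and the Cauchy–Schwarz inequality now yield (9). ∎

**Proof of Theorem 7.2.** Write $\delta=\delta_n$.

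*The case $\lambda>1/2$.* The proof of Theorem 6.1 provides $f,g\in\mathcal S_1$ that agree on $\{1,\dots,n\}$, with $|\bar f-\bar g|$ bounded away from zero. For large $n$, the pair $(g^-,g^+)=(f,g)$ is an alternative with the same law as the null point $f$. Hence $R_n=1$.

From now on let $\lambda\le1/2$.

*Lower bound on $e_n$.* Put $e:=\max\{3/4,\,1-\lambda^2-c\lambda^3\}$ and fix integers $p,q\le P$. Apply Proposition 7.1 to step functions. It shows that the map $(f_i-g_i)_{i=1}^n\mapsto\bar f-\bar g$, for sequences with periods $p$ and $q$, is a well-defined linear functional of squared norm at most $1/(en)$.

So there are weights $w^{p,q}\in\mathbb R^n$ with $|w^{p,q}|^2\le1/(en)$ that return the average of every sequence of period $p$ or $q$. Put
$$U_{pqr}:=\sum\nolimits_{i=1}^n\big(w_i^{p,r}X_i-w_i^{p,q}X_{i-n}\big),$$
and reject if $\min_p\max_{q,r}|U_{pqr}|>\delta/2$.

Each $U_{pqr}$ is normal with variance at most $2/(en)$. Under a null point of period $p$, it is centered for all $q,r$. Under an alternative with periods $q,r$, its expectation has modulus at least $\delta$ for all $p$. A union bound gives
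$$R_n\le(2P^2+P)\exp(-en\delta^2/16).$$
Since $n\delta^2/\log n\to\infty$, we obtain $\liminf e_n\ge e$.

*Upper bound on $e_n$.* We hide part of the change in a slight change of period. Put
$$m:=\lceil1/\lambda\rceil,\qquad e^*:=1-m^{-2},\qquad\eta:=12/(m^2-1),$$
so that $e^*(1+\eta/12)=1$. Further put
$$d:=\lceil n\sqrt\delta\rceil,\qquad p:=\lfloor n/m\rfloor-d,\qquad q_\pm:=p\pm d\le P,\qquad t_\pm:=\pm m/2.$$
Let $b(x):=x-\lfloor x\rfloor-1/2$ and $\Psi:=b^2/2$. Then $\Psi$ is $1$-periodic and Lipschitz, and $\Psi'=b$ off the integers. With $a:=\eta e^*\delta p/(2d)=O(\sqrt\delta)$, define
$$f_i:=a\Psi\Big(\frac ip\Big),\qquad g_i^\pm:=a\Psi\Big(t_\pm+\frac{i-t_\pm p}{q_\pm}\Big)\pm\frac{e^*\delta'}2\Big(1+\eta\,b^2\Big(\frac i{q_\pm}\Big)\Big).$$
These sequences have periods $p$ and $q_\pm$. Riemann sums give $\bar g^\pm-\bar f=\pm\delta'/2+O(1/n)$. We can therefore choose $\delta'=\delta+O(1/n)$ with $\bar g^+-\bar g^-\ge\delta$. For large $n$, all three sequences lie in $\mathcal S_1$.

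Put $x=i/p$. The argument of $\Psi$ in $g_i^\pm$ equals $x\mp(x-t_\pm)d/q_\pm$. Hence $g_i^\pm-f_i=O(\delta)$ for all $|i|\le n$. Uniformly for $x$ bounded away from the integers,
$$g_i^\pm-f_i=\pm\frac{e^*\delta}2\Big[1-\eta\,b(x)\Big(\lfloor x\rfloor+\frac12-t_\pm\Big)+o(1)\Big].$$
On the corresponding window, $x$ is asymptotically uniform on $(t_\pm-m/2,\,t_\pm+m/2)$. Under this law, $b(x)$ and $\lfloor x\rfloor+\frac12-t_\pm$ are independent and centered, with variances $1/12$ and $(m^2-1)/12$. So the bracket has limiting mean square
$$1+\eta^2(m^2-1)/144=1/e^*.$$
Each window thus contributes $(1+o(1))\,e^*n\delta^2/4$ to the squared Euclidean distance $D^2$ between the two mean vectors.

Every test between two such Gaussian laws has risk at least $2\Phi(-D/2)$, where $\Phi$ is the standard normal distribution function. Therefore
$$R_n\ge\exp\big(-(1+o(1))\,e^*n\delta^2/16\big),$$
and $\limsup e_n\le e^*$.

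The pair $f,g^+$ also shows that, for periods up to $n/m$, the constant in Proposition 7.1 cannot exceed $1-m^{-2}$. ∎
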